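# Robust Multi-Robot Optimal Path Planning Beyond Trace-Closedness: Three Exact Decidability Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ulusoy, Smith, Ding and Belta plan optimal paths for robots that have uncertain traveling times and synchronize once per cycle. They require the Linear Temporal Logic (LTL) mission to be trace-closed. We determine how far this requirement can be relaxed, assuming a common rational deviation value and missions over private propositions and the synchronization event. We classify missions by a directed graph in which an arc from one robot to another allows the mission to rely on the first acting before the second. Trace-closed missions correspond to the graph with no arcs. The optimal planned cost of a robust plan is computable for the class of a graph if and only if the graph has no arc. A single one-way precedence between two propositions already rules out approximation within any constant factor. Existence of a robust plan is decidable if and only if no robot has both an incoming and an outgoing arc. Finally, a planner can always match the best plan that tolerates a given, slightly larger deviation if and only if the graph is acyclic.

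## I. Introduction

A temporal logic mission for a team of robots constrains the order of events. When traveling times are uncertain, this order is only partly under the planner's control. Robots that communicate often can enforce it by waiting for each other. Robots that communicate rarely need paths that are correct for every order that can arise.

Ulusoy, Smith, Ding and Belta [1] study the second situation. Their robots synchronize once in each repetition of a cycle, and each traveling time may deviate by a fraction $\rho$. The task is to minimize the planned time between visits to an optimizing proposition while guaranteeing the mission in the field. Following [2], they restrict attention to *trace-closed* missions, which ignore the relative order of private events of different robots. Their algorithm aborts on all other missions. These include a simple handover, where one robot must drop an item before another picks it up. It is natural to ask whether the restriction belongs to the method or to the problem.

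Later planning methods avoid the restriction by changing the model. In [3], [4], robots may synchronize wherever the mission requires it. In [5], [6], the lag or time shift between robots has a fixed bound. In the model of [1], the possible lag grows with the length of the cycle, which the planner chooses.

The closest negative results come from concurrency theory. Stefanescu, Esparza and Muscholl [7] show that it is undecidable whether a regular specification contains a nonempty distributed implementation. Akshay et al. [8] show that it is undecidable whether a distributed timed automaton has a behavior common to all clock rates, even under bounded drift. These results suggest that unrestricted missions are out of reach. They do not locate the boundary between unrestricted and trace-closed missions.

The contribution of this paper is to locate that boundary in terms of which robots may depend on which. We use one-directional commutation of letters, an idea from the theory of semi-commutations [9], to associate a class of missions with each directed graph on the robots. A *relay* is a robot with both an incoming and an outgoing arc. In the model of Section III, which has one synchronization per cycle and rational deviation values, we obtain the following classification.

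| Graph | Optimal robust plan | Existence of a robust plan | Optimal plan with slack in $\rho$ |
|---|---|---|---|
| No arc | computable [1] | decidable | computable |
| Some arc, no relay | **uncomputable** | **decidable** | **computable** |
| Some relay, no cycle | uncomputable | **undecidable** | **computable** |
| Some directed cycle | uncomputable | undecidable | **uncomputable** |

For the optimization problem posed in [1], trace-closedness therefore cannot be weakened by even one arc. If the planner is given any slack in $\rho$, it can be weakened exactly as far as acyclicity.

Section II gives preliminaries. Section III states the problems and the main theorem, and Section IV proves it. Section V discusses examples, and Section VI concludes.

## II. Preliminaries

There are $m$ robots. Robot $i$ has a finite set $\Sigma_i$ of private propositions, also called letters. These sets are disjoint, and their union is $\Sigma$. There are two further propositions, the optimizing proposition $\pi$ and the synchronizing proposition $\mathtt{Sync}$.

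**Definition II.1 (Transition System).** Robot $i$ is a finite directed graph $\mathbf T_i$ with an initial vertex and positive integer edge weights. Each vertex is labeled with at most one letter of $\Sigma_i$, and possibly with $\pi$. Labels are emitted on arrival.

A *mission* is an LTL formula $\varphi$ over $\Sigma\cup\{\mathtt{Sync}\}$, interpreted on infinite words with one proposition per position. We write $\mathbf X$, $\mathcal U$ and $\mathbf G$ for next, until and always. We use three standard facts.

- **(F1)** Every property of infinite words that is definable in first-order logic with order and letter predicates is definable in LTL [10].
- **(F2)** A formula $\varphi$ has a generalized Büchi automaton, its *tableau*, whose states are sets of subformulas. It has linearly many acceptance sets, and its transitions can be checked in polynomial time. On a word satisfying $\varphi$, the sets of subformulas true at successive positions form an accepting run [11].
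- **(F3)** From $\varphi$ one can compute a morphism $h$ from finite words to a finite monoid with the following property. If $u_k,u_k'$ are nonempty and $h(u_k)=h(u_k')$ for all $k$, then $u_0u_1\cdots$ satisfies $\varphi$ if and only if $u_0'u_1'\cdots$ does [12].

**Definition II.2 (Precedence-Closed Formula).** Let $S$ be a set of ordered pairs of letters belonging to different robots. For two finite or two infinite words, write $\omega\preceq_S\omega'$ if both of the following hold.

1. The words have the same projection onto $\Sigma_i\cup\{\mathtt{Sync}\}$ for every $i$. We then identify the $k$th occurrence of each letter in the two words.
2. For $(x,y)\in S$, whenever an occurrence of $x$ precedes an occurrence of $y$ in $\omega$, it also precedes it in $\omega'$.

A formula is *$S$-closed* if $\omega\models\varphi$ and $\omega\preceq_S\omega'$ imply $\omega'\models\varphi$.

Closedness is preserved by conjunction, disjunction and enlarging $S$. If $\xi$ is $S$-closed, then so is $\mathbf G(\mathtt{Sync}\Rightarrow\xi)$, because the suffixes of two related words from their $k$th $\mathtt{Sync}$ are again related.

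**Definition II.3 (Class of a Graph).** Let $D$ be a directed graph without loops on $\{1,\dots,m\}$. The class $\mathcal C(D)$ consists of the $S$-closed missions for $S=\bigcup_{(i,j)\in D}\Sigma_i\times\Sigma_j$. We write $\preceq$ when $S$ is clear.

If $D$ has no arc, then $\mathcal C(D)$ is the class of trace-closed missions for the distribution $\{\Sigma_i\cup\{\mathtt{Sync}\}\}_i$. If $D$ is complete, it contains all missions.

**Example II.4.** Let $\mathtt{Drop}\in\Sigma_1$ and $\mathtt{Pick}\in\Sigma_2$. The handover mission
$$\mathbf G\big(\mathtt{Sync}\Rightarrow(\neg\mathtt{Pick}\ \mathcal U\ \mathtt{Drop})\big)$$
is $\{(\mathtt{Drop},\mathtt{Pick})\}$-closed but not trace-closed.

## III. Problem Formulation and Approach

### A. Plans and Their Cost

A *block* is a tuple of finite paths, one for each robot, with a common total weight called its *duration*. A *plan* consists of two blocks. The prefix $\beta_0$ starts at the initial vertices and may have duration zero. The suffix cycle $\beta_1$ has positive duration, starts and ends where $\beta_0$ ends, and visits $\pi$.

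The *cost* of a plan is the largest gap between consecutive instants at which $\pi$ is satisfied when $\beta_1$ is repeated with the planned traveling times. It is a positive integer and is the cost function of [1].

### B. Correctness in the Field

Let $0<\rho<1$. In the field, each edge traversal takes between $1-\rho$ and $1+\rho$ times its weight. Equivalently, a vertex planned for time $t$ within a block is reached at time $F_i(t)$, where $F_i$ is a *$\rho$-timing*: a continuous piecewise linear function with $F_i(0)=0$ and slopes in $[1-\rho,1+\rho]$. We call robot $i$ *slow* if $F_i(t)=(1+\rho)t$ and *fast* if $F_i(t)=(1-\rho)t$. Put
$$\lambda=\frac{1+\rho}{1-\rho}.$$

Let $E_\rho(\beta)\subseteq\Sigma^*$ be the set of words obtained by choosing a $\rho$-timing for each robot and listing the letters of the block $\beta$ in order of time. Ties may be listed in any order.

As in the protocol of [1], the robots wait for each other at the end of the prefix and at the end of every cycle. The *field words* of a plan are
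$$w_0\,\mathtt{Sync}\,w_1\,\mathtt{Sync}\,w_2\cdots,\qquad w_0\in E_\rho(\beta_0),\quad w_k\in E_\rho(\beta_1)\ \ (k\ge1).$$
The plan is *$\rho$-correct* if all of them satisfy $\varphi$. Let $J_\rho$ be the least cost of a $\rho$-correct plan, or $\infty$ if there is none. Clearly $J_\rho\le J_{\rho'}$ for $\rho<\rho'$.

For rational $\rho$, correctness of a given plan is decidable. The finite sets $E_\rho(\beta)$ are computable by linear programming, and the field words can then be model checked.

**Remark III.1.** We have fixed three conventions in the model of [1].

- All robots have the same deviation value.
- The mission observes $\mathtt{Sync}$ exactly when the robots actually synchronize.
- As in the examples of [1], each vertex has at most one private letter, and $\varphi$ does not mention the shared proposition $\pi$. Different robots satisfy $\pi$ independently, so timing errors could change a projection that contains it.

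Every plan satisfies $\pi$ and $\mathtt{Sync}$ infinitely often, as [1] requires.

### C. Robust Problem Formulation

Fix a graph $D$ and rationals $0<\rho<\rho'<1$. The input to each problem consists of $\mathbf T_1,\dots,\mathbf T_m$ and a mission $\varphi\in\mathcal C(D)$.

**Problem III.2 (Optimality).** Return a $\rho$-correct plan of cost $J_\rho$, or correctly report that $J_\rho=\infty$.

**Problem III.3 (Feasibility).** Decide whether $J_\rho<\infty$.

**Problem III.4 (Optimality with Slack).** Return a $\rho$-correct plan of cost at most $J_{\rho'}$, or correctly report that $J_{\rho'}=\infty$.

The first is the problem posed in [1]. A solution to it would solve the other two.

**Theorem III.5.** *For every $D$ and all rationals $0<\rho<\rho'<1$:*

1. *Optimality is solvable by an algorithm if and only if $D$ has no arc.*
2. *Feasibility is decidable if and only if $D$ has no relay. In that case it is decidable in polynomial space.*
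3. *Optimality with Slack is solvable by an algorithm if and only if $D$ has no directed cycle.*

*Each negative statement holds for one fixed mission that depends only on $D$.*

### D. Solution Outline

The proof has three parts.

1. We build a robot that emits two messages at different rates, and can make them equal exactly when a given Turing machine halts (Sec. IV-A).
2. We force the two messages to be equal by two comparisons. With one arc, timing errors make one comparison and the cost function makes the other. With a relay or a cycle, timing errors make both (Secs. IV-B and IV-C).
3. We give the matching algorithms. Without relays, there is a single worst timing. Without cycles, slack allows us to coarsen time geometrically and shorten long plans (Secs. IV-D and IV-E).

## IV. Problem Solution

Throughout, $\rho=p/q$ with integers $0<p<q$.

### A. Encoding a Computation in a Suffix Cycle

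We start from the classical simulation of a Turing machine by a queue [13]. The action $!x$ writes the bit $x$, and $?x$ reads it. A word of actions is *balanced* if the sequence of bits written equals the sequence of bits read.

**Proposition IV.1.** *From a Turing machine $\mathcal M$ one can compute a regular language $L$ of action words of shape $!^N(?\,!)^M\,?^{N'}$, with $N,N'\ge1$, such that $L$ has a balanced word if and only if $\mathcal M$ halts on the empty input. Moreover, $L$ always contains a word with $M=0$.*

*Proof.* Encode configuration symbols and a separator $\#$ by binary words of equal length. A word of $L$ has three parts.

- It writes $C_0\#$, where $C_0$ is the initial configuration padded with any number of blanks.
- For $k=1,\dots,T$, with any $T\ge0$, it reads $C_k\#$ and writes $C_k'\#$, alternating bit by bit. Here $C_k'$ is the successor of $C_k$ and has the same length, which a finite automaton can check.
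- It reads $C_{T+1}\#$, where $C_{T+1}$ is a halting configuration.

The word is balanced exactly when $C_0=C_1$ and $C_k'=C_{k+1}$ for all $1\le k\le T$. Such a word exists exactly when $\mathcal M$ halts. Taking $T=0$ gives the last claim. ∎

Our constructions use $r\ge2$ robots. Put $B=4r$, and let $P$ be a positive multiple of $4B(q-p)^2$. Then $P$, $\lambda P$ and $\lambda^2P$ are multiples of $4B$.

**Rounds.** Each robot starts at an unlabeled *home* vertex. In a *round* of $\ell$ steps, robot $i$ leaves home at time $0$, visits one vertex at each time $Bs+i$ for the steps $s=0,\dots,\ell-1$, and returns home at time $B\ell$.

Any regular set of nonempty label sequences can be realized as the set of rounds of a robot. Use the transitions of a finite automaton as vertices. Give weight $i$ to edges leaving home, weight $B-i$ to edges entering home, and weight $B$ to all other edges.

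Robot $i$ is at home at planned times congruent to $0$ modulo $B$, and at other vertices at times congruent to $i$. Thus all $r$ robots occupy vertices simultaneously only when they are all at home. *Every block of every plan therefore consists of complete rounds.*

**Tracks.** A *track* $e$ belongs to one robot. It has a *tick* letter, also written $e$, and data letters $(e,x)$ for $x\in\Gamma=\{0,1,\bot,\dashv\}$. Its parameters are:

- a period $P_e\in\{P,\lambda P,\lambda^2P\}$;
- a phase $\alpha_e\ge0$ that is a multiple of $1/B$;
- a shift $\sigma_e\in\{0,2\}$, which is $0$ unless stated otherwise.

In each round, the track carries a *message* $x_0\cdots x_n\in\{0,1,\bot\}^*\dashv$ chosen by the planner. For $0\le k\le n$, step $(k+\alpha_e)P_e+\sigma_e$ carries the tick, and the following step carries $(e,x_k)$. After its last letter, a round continues for any number of steps that is at least $\lambda^2P$. Unless stated otherwise, every step carries $\pi$. All these conditions are regular.

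**The processor.** One robot, the *processor*, has two tracks. Its *write track* has shift $0$. Its *read track* has shift $2$ and a larger period. The two tracks use different steps modulo $4$.

List the bits of its two messages in the order of their ticks, ignoring $\bot$ and $\dashv$. Mark bits of the write track by $!$ and bits of the read track by $?$. We allow exactly those rounds in which this list belongs to $L$, which is again a regular condition. Every other robot has one track, with unrestricted messages.

**Proposition IV.2.** *The processor has at least one round. It has a round with two equal messages if and only if $\mathcal M$ halts.*

*Proof.* A word of $L$ with $M=0$ is realized by starting the read message with enough symbols $\bot$. A round with equal messages gives a balanced word of $L$.

Conversely, a balanced word of $L$ has the form
$$!x_1\cdots!x_N\,(?x_1\,!x_{N+1})\cdots(?x_M\,!x_{N+M})\,?x_{M+1}\cdots?x_{N+M}.$$
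Let $W(n)$ and $V(n)$ be the steps of tick $n$ on the write and read tracks. These are disjoint arithmetic progressions with differences $P_W<P_V$. We choose positions $n_1<\dots<n_{N+M}$ for the bits.

Take $n_1,\dots,n_N$ consecutive and so large that $W(n_N)<V(n_1)$. For $k=1,\dots,M$, let $n_{N+k}$ be the least $n$ with $W(n)>V(n_k)$. Inductively $W(n_{N+k-1})<V(n_k)$, so $n_{N+k}>n_{N+k-1}$, and
$$V(n_k)<W(n_{N+k})<V(n_k)+P_W<V(n_{k+1}).$$
In both messages, put $x_k$ at position $n_k$, put $\dashv$ after the last bit, and fill the other positions with $\bot$. The inequalities show that the actions occur in the required order. ∎

From now on, we read a field word starting at one of its $\mathtt{Sync}$ positions. The *first round* of a robot is its first round after that position. We write $e_0,e_1,\dots$ for all subsequent ticks of track $e$. The *datum* of a tick is $x$ if the next letter of its track is $(e,x)$.

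Call tracks $e,f$ of different robots *aligned* if, in the block that follows, their robots use timings $\gamma_et$ and $\gamma_ft$ with $\gamma_eP_e=\gamma_fP_f$.

**Proposition IV.3.** *Let $e,f$ be tracks of different robots. Suppose that $e_k$ belongs to the first round and that $k+\alpha_e<l+\alpha_f$. Then $e_k$ precedes $f_l$, if the latter exists, in each of the following cases:*

1. *the tracks are aligned;*
2. *$P_f=\lambda P_e$, with arbitrary $\rho$-timings.*

*Proof.* The claim is clear if $f_l$ lies in a later block. Otherwise, let $i$ be the robot of $e$. Since $B\sigma_e+i<3B<P_e$, the planned time of $e_k$ is less than
$$BP_e(k+\alpha_e+1/B)\le BP_e(l+\alpha_f).$$
Consecutive ticks of $f$ are at least $P_f$ steps apart, also across rounds. Hence the planned time of $f_l$ exceeds $BP_f(l+\alpha_f)$. Multiplying by $\gamma_e$ and $\gamma_f$ proves case 1. Case 2 follows in the same way from $(1+\rho)P_e=(1-\rho)P_f$. ∎

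### B. Comparing Messages with a One-Way Precedence

A formula can compare two messages while their ticks alternate. To be $\{(e,f)\}$-closed, it must remain true when $e$ runs ahead. We achieve this by accepting as soon as $e$ is two ticks ahead.

**Definition IV.4 (Tests).** Consider the projection of a word onto the ticks $\{e,f\}$.

- $\psi(e,f)$ holds if there is $k\ge0$ such that the projection begins with $(ef)^k$, the ticks $e_j,f_j$ have the same datum for each $j<k$, and one of the following is true: the next two ticks are $ee$; or $k\ge1$ and the datum of $f_{k-1}$ is $\dashv$.
- $\theta(e,f)$ holds if there is $k\ge0$ such that the projection begins with $(ef)^kee$ and no $f_j$ with $j<k$ has datum $\dashv$.

Both tests are expressible in LTL. Let $\Sigma^e$ denote the disjunction of the letters of track $e$, and define
$$\mathrm{First}\,\xi=\neg(e\vee f)\ \mathcal U\ ((e\vee f)\wedge\xi),\qquad \mathbf N\xi=\mathbf X\,\mathrm{First}\,\xi,$$
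$$[e,x]=e\wedge\mathbf X(\neg\Sigma^e\ \mathcal U\ (e,x)),\qquad M_x=[e,x]\wedge\mathbf N[f,x].$$
Then
$$\psi=\mathrm{First}\Big(e\wedge\big[\big((e\Rightarrow\textstyle\bigvee_xM_x)\wedge(f\Rightarrow\mathbf Ne)\big)\ \mathcal U\ \big((e\wedge\mathbf Ne)\vee M_\dashv\big)\big]\Big),$$
$$\theta=\mathrm{First}\Big(e\wedge\big[\big((e\Rightarrow\mathbf Nf)\wedge(f\Rightarrow(\mathbf Ne\wedge\neg[f,\dashv]))\big)\ \mathcal U\ (e\wedge\mathbf Ne)\big]\Big).$$

**Proposition IV.5.**

1. *Both tests are $\{(e,f)\}$-closed.*
2. *If the first-round messages of $e$ and $f$ are equal, and $e_k$ precedes $f_k$ for all their positions $k$, then $\psi(e,f)$ holds.*
3. *If these messages differ, the tracks are aligned, and $\alpha_e<\alpha_f<\alpha_e+1$, then $\psi(e,f)$ fails.*

*Proof.* By considering the first departure from alternation, we obtain:

$(*)$ If $e_j$ precedes $f_j$ for all $j<k$, then the projection begins with $(ef)^k$, or with $(ef)^jee$ for some $j<k$.

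For part 1, let $\omega\preceq\omega'$, and let $k$ witness either test in $\omega$. The data are the same in both words, and $(*)$ applies to $\omega'$. If the projection of $\omega'$ begins with $(ef)^jee$ for some $j<k$, then $j$ is a witness. Otherwise it begins with $(ef)^k$, and $k$ remains a witness. Indeed, if $e_k$ and $e_{k+1}$ precede all remaining ticks of $f$ in $\omega$, they do so in $\omega'$.

Part 2 follows from $(*)$ with $k$ equal to the length of the message.

For part 3, neither message is a proper prefix of the other, so they first differ at a position $k$ present in both. By Prop. IV.3, the projection begins with $(ef)^{k+1}$. Any witness $k'$ must satisfy $k'\le k$. But $(ef)^{k'}$ is then followed by $ef$, and no datum before position $k$ is $\dashv$. ∎

### C. The Three Lower Bounds

A *one-round plan* has an empty prefix and a suffix cycle consisting of one round of each robot. Any choice of rounds gives such a plan, after lengthening their final parts to make the durations equal.

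**Proposition IV.6 (One Arc).** *There are letters $a\in\Sigma_1$, $b\in\Sigma_2$ and a fixed $\{(a,b)\}$-closed mission with the following property. Given a rational $\rho\in(0,1)$, an integer $K\ge9$ and a Turing machine $\mathcal M$, one can compute two robots such that $J_\rho\le9$ if $\mathcal M$ halts, and $K<J_\rho<\infty$ otherwise.*

*Proof.* Take $r=2$, so that $B=8$, and take $P\ge K$. Robot 1 is the processor.

| Track | Robot | Period | Phase |
|---|---|---|---|
| $a$ (write) | 1 | $P$ | $0$ |
| $c$ (read) | 1 | $\lambda P$ | $0$ |
| $b$ | 2 | $\lambda P$ | $1/4$ |

The mission is $\mathbf G(\mathtt{Sync}\Rightarrow\psi(a,b))$.

A plan is $\rho$-correct if and only if the messages of $a$ and $b$ agree in the first rounds of its suffix cycle. If they agree, apply Prop. IV.3(2) and Prop. IV.5(2). If they differ, make robot 1 slow and robot 2 fast, and apply Prop. IV.5(3). Since the processor has a round and the message of $b$ is unrestricted, $J_\rho<\infty$.

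We now change the placement of $\pi$ so that the cost compares $b$ with $c$. *Frame* $k$ of a round consists of the steps $k\lambda P,\dots,(k+1)\lambda P-1$. Divide each frame into four equal intervals, named by the elements of $\Gamma$.

- If the message of $c$ has symbol $x$ at position $k$, then within frame $k$ robot 1 satisfies $\pi$ exactly in quarter $x$.
- If the message of $b$ has symbol $y$ at position $k$, then within frame $k$ robot 2 satisfies $\pi$ exactly outside quarter $y$.

All other steps keep $\pi$. Each datum is emitted within its own frame, so the sets of rounds remain regular.

If $\mathcal M$ halts, Prop. IV.2 gives a one-round plan with three equal messages. This plan is $\rho$-correct. At every step $s$, some robot satisfies $\pi$, at time $8s+1$ or $8s+2$. The cost is at most $9$.

Suppose that $\mathcal M$ does not halt, and consider the first rounds of the suffix cycle of any $\rho$-correct plan. The messages of $a$ and $b$ agree. By Prop. IV.2, those of $b$ and $c$ therefore differ at some position $k$ present in both. Neither robot satisfies $\pi$ in the quarter of frame $k$ named by the datum of $b_k$. Every repetition of the cycle thus has a gap of at least $8\cdot\lambda P/4>K$. ∎

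**Remark IV.7.** Since $K$ is arbitrary, no algorithm approximates $J_\rho$ within any constant factor for this mission, even on instances known to be feasible. Also, no computable function of the input bounds the shortest suffix duration $d_s$ of an optimal plan. The prefix can be taken empty in these instances, so such a bound would allow exhaustive search. The quantity $d_s$ is the one appearing in the field-cost bound $J+\rho(J+2d_s)$ of [1].

With a relay, the cost function is no longer needed. The first robot in the next construction serves only as a clock, which reveals when the relay falls behind.

**Proposition IV.8 (Relay).** *For the graph $1\to2\to3$, there is a fixed mission in its class with the following property. Given a rational $\rho\in(0,1)$ and $\mathcal M$, one can compute three robots such that $J_\rho<\infty$ if and only if $\mathcal M$ halts.*

*Proof.* Take $r=3$. Robot 2 is the processor.

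| Track | Robot | Period | Phase |
|---|---|---|---|
| $a$ | 1 | $P$ | $0$ |
| $z$ (write) | 2 | $P$ | $1/2$ |
| $b$ (read) | 2 | $\lambda P$ | $1/2$ |
| $c$ | 3 | $\lambda P$ | $5/4$ |

The mission is
$$\mathbf G\Big(\mathtt{Sync}\Rightarrow\big[\psi(z,c)\wedge\big(\theta(a,b)\vee\psi(b,c)\big)\big]\Big).$$
It belongs to the required class by Prop. IV.5(1).

Suppose that a plan is $\rho$-correct, and consider the first rounds of its suffix cycle. Making robot 2 slow and robot 3 fast aligns $z$ with $c$. By Prop. IV.5(3), their messages agree.

Next make robot 1 slow and robots 2 and 3 fast. This aligns $a$, $b$ and $c$. By Prop. IV.3, every first-round tick $b_k$ precedes $a_{k+1}$, if the latter exists. A witness $k$ for $\theta(a,b)$ would be a first-round position of $b$ with $a_{k+1}$ before $b_k$. Thus $\theta(a,b)$ fails, so $\psi(b,c)$ holds, and the messages of $b$ and $c$ agree by Prop. IV.5(3). The processor has two equal messages, and $\mathcal M$ halts.

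Conversely, suppose that $\mathcal M$ halts. Take a one-round plan in which $z,b,c$ carry the same message $x_0\cdots x_n$ and $a$ carries $\bot^{n+1}\dashv$. By Prop. IV.3(2), for all timings and all $k\le n$,
$$z_k\text{ precedes }c_k,\qquad a_k\text{ precedes }b_k,\qquad a_{k+1}\text{ precedes }c_k.$$
The first relation gives $\psi(z,c)$. If $a_{k+1}$ precedes $b_k$ for some $k\le n$, then the second relation shows that the least such $k$ witnesses $\theta(a,b)$. Otherwise, the third relation shows that $b_k$ precedes $c_k$ for all $k\le n$, which gives $\psi(b,c)$. The plan is $\rho$-correct. ∎

The correct plans in these two constructions are tuned to $\rho$. A directed cycle removes this dependence.

**Proposition IV.9 (Cycle).** *For a directed cycle on $r\ge2$ robots, there is a fixed mission in its class with the following property. Given a rational $\rho\in(0,1)$ and $\mathcal M$, one can compute $r$ robots such that:*

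1. *if $\mathcal M$ halts, one plan is $\rho'$-correct for every $\rho'\in(0,1)$;*
2. *otherwise, $J_\rho=\infty$.*

*Proof.* Number the robots so that the arcs are $1\to r$ and $l+1\to l$ for $1\le l<r$. Robot 1 is the processor. Its write track $a$ has period $P$, its read track $c$ has period $\lambda P$, and both have phase $0$. Robot $l\ge2$ has a track $b^l$ with period $\lambda P$ and phase $(l-1)/B$.

For $e\in\{a,c\}$, put $b^1=e$. Let $\chi(e)$ state that there is $k\ge0$ such that:

- the ticks $b^1_0,\dots,b^r_0,\ b^1_1,\dots,b^r_1,\ \dots,\ b^1_k,\dots,b^r_k$ exist and occur in this order;
- for each $j<k$, the data of $b^1_j,\dots,b^r_j$ agree and differ from $\dashv$;
- the data of $b^1_k,\dots,b^r_k$ do not all agree.

Equivalently, the projection onto these ticks begins with complete groups $b^1\cdots b^r$, each with a common datum other than $\dashv$. After these groups, the first ticks of the $r$ tracks come in order and disagree. This is a first-order property, since the groups are described by conditions on consecutive ticks. It is therefore expressible in LTL by (F1). The mission is
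$$\mathbf G\big(\mathtt{Sync}\Rightarrow(\neg\chi(a)\wedge\neg\chi(c))\big).$$

To check closedness, let $\omega\preceq\omega'$ and suppose that $\omega'\models\chi(e)$. Take two consecutive members $x,y$ of the displayed sequence of ticks. There is an arc from the robot of $y$ to the robot of $x$. If $y$ preceded $x$ in $\omega$, it would therefore do so in $\omega'$, which is false. Hence the whole sequence has the same order in $\omega$, and $\omega\models\chi(e)$. This proves that $\neg\chi(e)$ is closed.

If $\mathcal M$ halts, take a one-round plan in which all messages are equal. No disagreement occurs up to and including the first $\dashv$, so the mission holds for every interleaving.

If $\mathcal M$ does not halt, take any plan. The first-round messages of $a$ and $c$ in its suffix cycle differ. For one choice of $e$, the messages of $e,b^2,\dots,b^r$ are therefore not all equal. Their first disagreement is at a position $k$ present in all of them. Make robots $2,\dots,r$ fast. Make robot 1 slow if $e=a$, and fast if $e=c$. The $r$ tracks are then aligned, and Prop. IV.3 shows that $k$ witnesses $\chi(e)$. ∎

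### D. Deciding Feasibility Without Relays

**Proposition IV.10.** *If $D$ has no relay, Feasibility is decidable in polynomial space.*

*Proof.* Make every robot with an outgoing arc slow, and all other robots fast. Since there is no relay, every arc leads from a slow robot to a fast one. Let $w^*(\beta)$ be the resulting word of a block $\beta$. Break ties by placing fast robots first, and then by robot index.

If a letter of a slow robot precedes a letter of a fast robot in $w^*(\beta)$, it occurs strictly earlier. It then occurs strictly earlier under all $\rho$-timings. Thus $w^*(\beta)\preceq w$ for every $w\in E_\rho(\beta)$. A plan is therefore $\rho$-correct if and only if
$$w^*(\beta_0)\,\mathtt{Sync}\,\big(w^*(\beta_1)\,\mathtt{Sync}\big)^\omega\models\varphi .$$
By (F2), we may require the accepting tableau run to have the same state at the start of every cycle. We guess this state and the vertices where the cycle starts. It remains to find each block, with given endpoints in the robots and in the tableau. The cycle must also have positive duration, visit $\pi$, and meet every acceptance set.

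Measure field time in units of $1/q$. A block of duration $d$ has two phases. All robots move during the first $(q-p)d$ units, at the end of which the fast robots must be at their final vertices. Only the slow robots move during the remaining $2pd$ units.

A configuration records each robot's current vertex, or its edge and elapsed time. It also records the tableau state and which required visits have occurred. It has polynomial size. Guess the configuration between the phases, and simulate the phases side by side, advancing the first by $q-p$ units whenever the second advances by $2p$ units. Stop after a nondeterministically chosen number of such iterations.

Check that the first simulation ends in the guessed configuration, with the fast robots at their final vertices. Check that the second, followed by $\mathtt{Sync}$, ends at the required endpoints with the required visits made. This enforces a common duration $d$ without storing it. The claim follows from Savitch's theorem. ∎

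**Example II.4 Revisited.** *Suppose that the suffix cycle has one $\mathtt{Drop}$, planned at time $s$, and one $\mathtt{Pick}$, planned at time $t$. The worst timing makes robot 1 slow and robot 2 fast. The plan is correct exactly when $t>\lambda s$.*

### E. Finding Optimal Plans with Slack

Let $D$ be acyclic, and number the robots so that every arc $(i,j)$ has $i>j$. We will show that a long $\rho'$-correct plan can be replaced by a short $\rho$-correct plan. Acyclicity is used only in the following observation, which lets us absorb rounding errors by slowing the robots in topological order.

**Proposition IV.11.** *Let $w,w'\in\Sigma^*$ have the same projection onto every $\Sigma_i$. Let $s,s'$ assign positive stamps to the letter occurrences, nondecreasing along $w$ and $w'$ respectively. Suppose that $\mu>1$ and that*
$$\mu^{3i-1}\le s(x)/s'(x)\le\mu^{3i+1}$$
*for every occurrence $x$ belonging to robot $i$. Then $w\preceq w'$.*

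*Proof.* Let $(i,j)$ be an arc, and let $x$ of robot $i$ precede $y$ of robot $j$ in $w$. Then
$$s'(x)\le\mu^{1-3i}s(x)\le\mu^{1-3i}s(y)\le\mu^{2-3(i-j)}s'(y)<s'(y).$$
Hence $x$ precedes $y$ in $w'$. ∎

**Parameters.** Put $\rho_1=(\rho+\rho')/2$. Choose rationals $\mu>1$, $g>1$ and $\eta>0$, in this order, so that
$$\mu^{6m}(1+\rho_1)\le1+\rho',\tag{1}$$
$$\eta g^2+2(g^2-1)\le(1-\rho_1)(1-1/\mu),\tag{2}$$
$$(g+1)\eta\le(g-1)(\rho_1-\rho).\tag{3}$$
Let $Y\subset[1-\rho,1+\rho]$ be a finite set of rationals such that every point of this interval is within $\eta$ of $Y$.

**The team graph.** We use a unit-time version of the region automaton of [1]. For $K\in\{1,2,\dots\}\cup\{\infty\}$, a state of the finite graph $\mathbf R_K$ records each robot's vertex, or its edge and the integer time spent on it. Each transition advances planned time by one unit.

For finite $K$, the state also records the time since the last $\pi$, which must stay below $K$. A suffix cycle of cost at most $K$ then corresponds to a nonempty closed path from a state where all robots are at vertices.

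For $K=\infty$, the state instead has a bit that is set when $\pi$ occurs. A suffix cycle then corresponds to a path that returns to the same vertices and changes this bit from $0$ to $1$. Prefixes correspond to paths in $\mathbf R_\infty$.

The *type* of a path consists of its two endpoints and the values $h(u_1),\dots,h(u_m)$. Here $u_i$ is the word emitted by robot $i$, and $h$ is the morphism of (F3). Let $\mathcal T_\ell$ be the set of types of paths of length $\ell$. There are finitely many types, and $\mathcal T_{\ell+1}$ is a computable function of $\mathcal T_\ell$. We can therefore compute $Q\ge1$ such that
$$\mathcal T_{\ell+Q}=\mathcal T_\ell\qquad\text{for all }\ell\ge Q.\tag{4}$$

**Cells.** Choose $j_0\ge1$ with $g^{j_0}-g^{j_0-1}\ge3Q$. Put $t_{-1}=0$ and
$$t_j=\lfloor g^j\rfloor\quad(0\le j<j_0),\qquad t_j=Q\lfloor g^j/Q\rfloor\quad(j\ge j_0).$$
*Cell* $j$ is the possibly empty set of integers in $(t_{j-1},t_j]$. For $j\ge j_0$ we have $t_j>g^j-Q\ge g^{j-1}+2Q$. Two consequences follow:

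- every $t$ in cell $j$ satisfies $g^{j-2}<t\le g^j$;
- for $j>j_0$, the size of cell $j$ is a multiple of $Q$ and exceeds $2Q$.

Let $\beta$ be a block of positive duration, given by a path in $\mathbf R_K$ and ending in cell $n$. Cutting this path at the times $t_j$ gives its *type word* $\tau_0\cdots\tau_n$. The *piece* $(i,j)$ is the possibly empty word emitted by robot $i$ during cell $j$.

**Definition IV.12 (Profile).** A *profile* is an array $y_{i,j}\in Y$, for $1\le i\le m$ and $0\le j\le n$, such that
$$\frac{g\,y_{i,j}-y_{i,j-1}}{g-1}\in[1-\rho_1,1+\rho_1]\qquad(1\le j\le n).\tag{5}$$
Give piece $(i,j)$ and all its letters the stamp $\mu^{3i}g^jy_{i,j}$. By (5), these stamps increase with $j$ for each robot. The word $v(\beta,y)$ is the concatenation of the pieces in order of their stamps, with ties broken by robot index.

**Proposition IV.13.**

1. *For every $w\in E_\rho(\beta)$ there is a profile $y$ with $v(\beta,y)\preceq w$.*
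2. *For every profile $y$ there is $w\in E_{\rho'}(\beta)$ with $w\preceq v(\beta,y)$.*

*Proof.* Let $F$ be a $\rho_1$-timing with $|F(g^j)/g^j-y_{i,j}|\le\eta$, and let $t$ lie in cell $j$. Its slopes are below $2$, so (2) gives
$$|g^jy_{i,j}-F(t)|\le\eta g^j+2(g^j-t)\le\big(\eta g^2+2(g^2-1)\big)t\le(1-1/\mu)F(t).$$
Since $2-1/\mu\le\mu$, it follows that
$$\mu^{-1}\le g^jy_{i,j}/F(t)\le\mu.\tag{6}$$

For part 1, let $F_1,\dots,F_m$ be timings that produce $w$. Choose $y_{i,j}\in Y$ within $\eta$ of $F_i(g^j)/g^j$. The expression in (5) differs from the average slope of $F_i$ on $[g^{j-1},g^j]$ by at most $(g+1)\eta/(g-1)$. By (3), $y$ is a profile. Now (6) and Prop. IV.11 give $v(\beta,y)\preceq w$.

For part 2, let $G_i$ interpolate linearly between $(0,0)$ and the points $(g^j,g^jy_{i,j})$, continuing with slope $1$. By (5), it is a $\rho_1$-timing. By (1), $\mu^{6i}G_i$ is a $\rho'$-timing. Let $w$ be a word produced by the latter timings. For a letter of robot $i$ planned at time $t$ in cell $j$, the ratio of its time in $w$ to its stamp in $v(\beta,y)$ is $\mu^{3i}G_i(t)/(g^jy_{i,j})$. Again (6) and Prop. IV.11 apply. ∎

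The conditions on profiles are invariant under a shift of the cell index. This makes the next step possible.

**Proposition IV.14.** *One can compute a deterministic finite automaton whose state, after reading the type word of $\beta$, determines the final state of the path and the set*
$$H(\beta)=\{h(v(\beta,y)):y\text{ is a profile}\}.$$

*Proof.* The order of two pieces depends only on their robots, their values in $Y$, and the difference of their cell indices. Choose an integer $\kappa$ with $g^\kappa>\mu^{3m}\lambda$. A piece then precedes every piece whose cell index is larger by at least $\kappa$.

A nondeterministic automaton guesses the profile one cell at a time, checking (5). It stores the previous cell's values in $Y$, a monoid element, and a sorted list of pending pieces. A pending piece is represented by its robot, its age in cells, its value in $Y$, and its image under $h$.

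On reading a type, the automaton inserts the $m$ new pieces. It then removes the longest initial part of the list that ends with a piece of age at least $\kappa$, and multiplies the removed images, in order, into the stored element. All removed pieces precede all future pieces. At most $m\kappa$ pieces remain, each of age less than $\kappa$, so there are finitely many states.

Multiplying the stored element by the pending images gives $h(v(\beta,y))$. The subset construction therefore determines $H(\beta)$. We also store the endpoint of the last type read. ∎

**Proposition IV.15.** *Let $D$ be acyclic. For each $K\in\{1,2,\dots\}\cup\{\infty\}$ one can compute a number $d_K$ from the input with the following property. If there is a $\rho'$-correct plan of cost at most $K$, then there is a $\rho$-correct plan of cost at most $K$ whose two blocks have duration at most $d_K$.*

*Proof.* We first shorten one block $\beta$ of positive duration. Let $A$ be the number of states of the automaton in Prop. IV.14. If $n>j_0+A$, there are $j_0\le j_1<j_2<n$ such that the automaton has the same state after $\tau_{j_1}$ and after $\tau_{j_2}$. Delete $\tau_{j_1+1}\cdots\tau_{j_2}$.

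The shortened sequence is again the type word of a block. The endpoints match at the cut, because the automaton records them. Each later type other than the last moves between two cells whose sizes are positive multiples of $Q$. By (4), it is realized by a path of the new size. Also by (4), the last type is realized by a path of length between $1$ and $2Q-1$, which fits in its new cell.

Repeating this operation gives a block $\beta'$ of positive duration at most $g^{j_0+A}$. Its path has the same endpoints, and $H(\beta')=H(\beta)$. By Prop. IV.13, for every $w'\in E_\rho(\beta')$ there are words $v',v$ and $w\in E_{\rho'}(\beta)$ such that
$$w\preceq v,\qquad h(v)=h(v'),\qquad v'\preceq w'.\tag{7}$$

Apply this to the prefix in $\mathbf R_\infty$ and to the suffix cycle in $\mathbf R_K$. An empty prefix is left unchanged. Since endpoints are preserved, the result is a plan of cost at most $K$. Let $d_K$ be the larger of the two duration bounds.

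Take any field word $w_0'\,\mathtt{Sync}\,w_1'\,\mathtt{Sync}\cdots$ of the new plan at deviation $\rho$, and choose $w_k,v_k,v_k'$ as in (7). The word formed from the $w_k$ is a field word of the old plan at deviation $\rho'$, so it satisfies $\varphi$. Closedness transfers satisfaction to the word formed from the $v_k$. Fact (F3) transfers it to the word formed from the $v_k'$. Closedness then transfers it to the given field word. ∎

**Algorithm 1: Optimal-Plan-With-Slack**

1. Search for a $\rho$-correct plan with both durations at most $d_\infty$. If there is none, report that $J_{\rho'}=\infty$ and stop.
2. Let $K_0$ be the cost of the plan found.
3. For $K=1,\dots,K_0$, search for a $\rho$-correct plan of cost at most $K$ with both durations at most $d_K$.
4. Return the cheapest plan found in steps 1 and 3.

**Proposition IV.16.** *If $D$ is acyclic, Algorithm 1 solves Problem III.4.*

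*Proof.* Each search examines finitely many plans, and correctness of each plan is decidable. By Prop. IV.15, a report in step 1 is true. If $J_{\rho'}\le K_0$, the search with $K=J_{\rho'}$ succeeds. Otherwise the plan from step 1 already has cost less than $J_{\rho'}$. ∎

*Proof of Theorem III.5.* The positive parts of statements 2 and 3 are Props. IV.10 and IV.16. If $D$ has no arc, all field words of a plan are trace-equivalent, whatever the deviation. Hence $J_\rho=J_{\rho'}$, and Algorithm 1 solves Optimality. This is the case treated in [1].

For the negative parts, apply the relevant construction to a subgraph of $D$. Give every remaining robot one unlabeled vertex with a loop of weight $1$. If $D$ has an arc, use Prop. IV.6. If it has arcs $(i,j)$ and $(j,k)$, use Prop. IV.8 when $i\ne k$, and Prop. IV.9 when $i=k$.

If $D$ has a directed cycle, use Prop. IV.9. An algorithm for Problem III.4 must return a plan when $\mathcal M$ halts, and cannot return one otherwise. In all three cases, an algorithm would decide the halting problem. ∎

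**Remark IV.17.** As in [1], the algorithms can be preceded by a test of the mission. They use closedness only between words that differ within blocks of bounded length. Sorting each block connects such words by finitely many stages. Each stage exchanges disjoint adjacent pairs $xy$, where $x,y$ belong to different robots and $(x,y)\notin S$. Thus it suffices that $\varphi$ is preserved by one stage, which holds for every $S$-closed mission. This property is decidable by the method of [14]: test emptiness of an automaton that reads two words related by one stage, the first satisfying $\varphi$ and the second violating it.

## V. Case Studies

In the data gathering mission of [1], each conjunct of $\varphi$ constrains the order of one robot's private events. It belongs to the class of the graph with no arcs.

Adding the handover of Example II.4 gives a mission in the class of $1\to2$. The algorithm of [1] rejects it, while Prop. IV.10 and Algorithm 1 both apply. Adding a handover from robot 2 to a third robot gives the path $1\to2\to3$, where Algorithm 1 still applies. A further handover from robot 3 to robot 1 closes a cycle. Our negative results concern whole classes, and do not say that these particular missions are hard.

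For a numerical instance of Prop. IV.6, take $\rho=1/3$ and $P=128$, so that $\lambda=2$. The first-round ticks $a_k$ and $b_k$ are planned at times $1024k+1$ and $2048k+514$. When robot 1 is slow and robot 2 is fast, they occur at times
$$\frac{4096k+4}{3}\qquad\text{and}\qquad\frac{4096k+1028}{3},$$
so they alternate and the mission compares their data. Every instance in this family has a robust plan, but no algorithm distinguishes optimal cost at most $9$ from optimal cost at least $512$.

## VI. Conclusions

For robots that synchronize once per cycle and share a rational deviation value, we classified three robust planning problems by the directed precedences a mission may use. Exact optimization is possible only for the graph with no arcs, which is the trace-closed case of [1]. Feasibility remains decidable exactly for graphs without relays. Optimization with slack remains possible exactly for acyclic graphs.

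The lower bounds for an arc and for a relay depend on the exact value of $\rho$, and Algorithm 1 shows that this dependence is unavoidable. That algorithm establishes computability only. We have not determined the complexity of planning with slack, and we have not addressed minimization of the worst-case field cost.
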